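\documentclass{article}
\usepackage[english]{babel}
\usepackage[a4paper]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\parskip=\smallskipamount

\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\e}{{\bm e}}
\newcommand{\ch}{{\bm\chi}}
\newcommand{\ph}{{\bm\varphi}}
\newcommand{\ps}{{\bm\psi}}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\mathcal P}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Scheduled Overrelaxation Contracts the Error on Every Nonsingular
M-matrix with Polylogarithmically Many Updates per Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Successive overrelaxation keeps one vector and changes one entry at a time. We
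study its power on the problem $(sI-A)\x=\bm b$, where $A$ is a nonnegative
matrix of order $n\geq2$ and $s>\rho(A)$, when the updates are sequential and
their order and relaxation factors are chosen in advance. Given $\w>0$ with
$A\w\leq s\w$ (such a vector always exists), we construct a schedule that updates
each unknown $O(\log^5n)$ times and divides the $\w$-weighted supremum norm of the
error by at least $n$. The schedule depends on $A$, $s$ and $\w$, but not on
$\bm b$ or on the starting vector. Neither symmetry nor irreducibility is
assumed, and the number of updates involves no condition number. The factors are
arbitrary real numbers. For $0<\delta\leq1$ they can be confined to
$(0,2+\delta]$ by multiplying the number of updates by
$O(\delta^{-1}\log(n\kappa))$, where $\kappa$ is a weighted condition number.
With factors in $[0,2]$, instead, some matrices need $\Omega(\sqrt\kappa)$
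updates per unknown. Finding the schedule takes a randomized computation that is
polynomial in $n$ and $\log\kappa$, but not nearly linear.
\end{abstract}

\section{Introduction}

This paper asks \emph{how few updates} successive overrelaxation (SOR) needs to
solve $(sI-A)\x=\bm b$ with a guaranteed error in a weighted supremum norm. Here
$A$ is a nonnegative matrix of order $n$ and $s>\rho(A)$, so $sI-A$ is an
arbitrary nonsingular M-matrix. In particular, $A$ may be nonsymmetric and
reducible, as it is for PageRank and Katz's index on directed graphs.

Our starting point is a theorem of Vigna~\cite{Vig14}. If $\w>0$ and
$A\w\leq\sigma\w$ with $\sigma<s$, a Gauss--Seidel iteration multiplies the
$\w$-weighted supremum norm of the error by at most $\sigma/s$, even under mild
asynchrony. This yields a rigorous stopping rule, but it guarantees a new digit
only every $O(s/(s-\sigma))$ iterations. Vigna observes that his bound is best
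when there is no relaxation at all, and reports that overrelaxation did not help
in computing Katz's index. For PageRank, Greif and Kurokawa~\cite{GK11} had shown
that even mild stationary overrelaxation can diverge.

The classical speedups need more structure. Young~\cite{You54} reduces the number
of iterations to about its square root for consistently ordered matrices with
real Jacobi spectrum. Kahan~\cite{Kah58} obtains the same asymptotic order for
symmetric M-matrices (see~\cite[Chapter~4]{Var62}). Factors that vary in
space~\cite{Ehr81} or in time~\cite{YM14} have been tried as well, and the optimal
time-dependent Jacobi schemes turn out to be Chebyshev
iterations~\cite{ACC17}. More recent work covers block-dependent
steps~\cite{PY24}, and randomized or greedy orders for nonsymmetric
problems~\cite{FS23,AGL26}. The worst-case guarantees in these papers are
polynomial in a condition number.

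Much faster algorithms exist for symmetric diagonally dominant
matrices~\cite{ST04}, directed Laplacians~\cite{CKK18} and
M-matrices~\cite{AJSS19}. They run in nearly linear time, up to logarithms of a
condition number. However, they build new matrices and work on auxiliary vectors,
so they do not tell us what relaxation by itself can do.

We keep the SOR update exactly as it is, and choose only the unknown to be updated
next and the factor. Our main result, Theorem~\ref{teo:main}, says that for every
$\w>0$ with $A\w\leq s\w$ there is a fixed sequence of such choices, using each
unknown $O(\log^5n)$ times, that contracts the weighted norm of the error by
$1/n$. The count is the same however close $s$ is to $\rho(A)$, and the stopping
rule of~\cite{Vig14} holds with $1/n$ in place of $\sigma/s$. We also locate the
source of the speedup. Factors in $(0,2+\delta]$, for any fixed $\delta>0$, allow
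a count that is polylogarithmic in $n$ and in the condition number
(Corollary~\ref{cor:bounded}). Factors in $[0,2]$ do not, in the worst case
(Proposition~\ref{prop:two}).

There are three restrictions. First, the updates must be executed in the
prescribed order: under step asynchrony, Vigna's rate cannot be improved in the
worst case (Proposition~\ref{prop:async}). Second, the sequence costs as much as
$O(\log^5n)$ ordinary iterations, but it is not arranged into that many sweeps.
Third, our procedure for finding it takes polynomial time. We thus obtain a
theorem on the power of relaxation, rather than a faster way to solve a single
system.

The proof has three parts. In Section~\ref{sec:local} we simulate a rank-one
correction on a suitably connected set with a constant number of relaxations per
element. The unknowns serve as scratch space and are then restored, in the spirit
of register programs and catalytic computation~\cite{BC92,BCK14}.

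In Section~\ref{sec:choosing} we solve the system by such corrections, with little
overlap among them. This is a randomized subspace correction
method~\cite{Xu92,GO12,KOSZ13}. It draws on random elimination
orders~\cite{KS16} and on Monte Carlo correction of residuals~\cite{Hal62}. Without
symmetry there is no energy to minimize, and information travels along arcs in one
direction only. We deal with this by reading residuals along a random walk and
writing on a level set of a hitting probability. As in~\cite{CKK18}, convergence
is measured in a norm built from the elimination process.

In Section~\ref{sec:conv} we remove the condition number, combining aggregation of
Markov chains~\cite{Cou77} with a heavy-path rule~\cite{ST83}.

\section{Scheduled SOR}
\label{sec:SOR}

We fix a nonnegative matrix $A$ of order $n\geq2$, a number $s>\rho(A)$ and a
vector $\w>0$ such that $A\w\leq s\w$. One possible choice is
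$\w=(sI-A)^{-1}\1$. The \emph{$\w$-norm} is
$\|\x\|_\infty^\w=\max_i|x_i|/w_i$. We write $\|\cdot\|$ for the supremum norm and
the operator norm it induces, $\ch_i$ for the $i$-th unit vector, and a star for
transposition. All constants hidden in asymptotic notation are absolute.

\begin{definition}
The \emph{relaxation} of index $i$ with \emph{factor} $\omega\in\mathbf R$ is the
assignment
\[
x_i\leftarrow(1-\omega)x_i+\frac\omega{s-a_{ii}}\Bigl(b_i+\sum_{j\neq i}a_{ij}x_j\Bigr).
\]
A \emph{schedule} is a finite sequence of pairs $(i,\omega)$, executed one after
the other on the same vector. Its \emph{load} is the largest number of
occurrences of an index.
\end{definition}

It is convenient to rescale. Let $\bar\x$ be the solution, and let
\[
e_i=\frac{\bar x_i-x_i}{w_i},\qquad
p_{ij}=\frac{a_{ij}w_j}{(s-a_{ii})w_i}\quad(j\neq i),\qquad p_{ii}=0,\qquad M=I-P.
\]
Then $\|\e\|$ is the $\w$-norm of the error. The matrix $P$ is substochastic and
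$M$ is nonsingular, so $\rho(P)<1$. Our \emph{condition number} is
\[
\kappa=\bigl\|M^{-1}\bigr\|\geq1.
\]
If $A\w\leq\sigma\w$ for some $\sigma<s$, then $\|P\|\leq\sigma/s$ and
$\kappa\leq s/(s-\sigma)$.

The relaxation $(i,\omega)$ multiplies $\e$ by $I-\omega R_i$, where
\[
R_i=\ch_i\ch_i^*M
\]
is an idempotent of rank one. We identify a schedule with the corresponding
sequence of matrices. Since errors may increase before they decrease, we keep
track of partial products.

\begin{definition}
The \emph{product} of a sequence of matrices $F_1,\dots,F_N$ is $F_N\cdots F_1$. A
\emph{block} is a possibly empty subsequence of consecutive terms. The
\emph{growth} of the sequence is the largest norm of the product of a block.
\end{definition}

The growth of a concatenation is at most the product of the growths. Growth also
controls perturbations:

\begin{proposition}
\label{prop:pert}
Suppose that $F_1,\dots,F_N$ has growth at most $\Gamma$, that
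$\|F_t'-F_t\|\leq\eta$ for all $t$, and that $N\Gamma\eta\leq1$. Then the products
of corresponding blocks of the two sequences differ in norm by at most
$2N\Gamma^2\eta$.
\end{proposition}
\begin{proof}
Expand the product. A term containing $j$ differences has norm at most
$\Gamma^{j+1}\eta^j$, so the total is at most
$\Gamma\bigl((1+\Gamma\eta)^N-1\bigr)\leq2N\Gamma^2\eta$.
\end{proof}

\section{Local corrections and their simulation}
\label{sec:local}

A relaxation reads one entry of the residual $M\e$ and changes one unknown. We
would like to read a combination of many entries, and change many unknowns in
proportion to it. Given $\Lambda\geq2$, we say that the arc $i\to j$ is
\emph{heavy} if $p_{ij}\geq1/\Lambda$.

\begin{definition}
A \emph{$\Lambda$-local correction} with \emph{domain} $C$ and \emph{root}
$k\in C$ is a matrix $I-\ph\ps^*M$ such that
\begin{enumerate}
\item $\ph$ and $\ps$ vanish outside $C$, and $\|\ph\|,\|\ps\|\leq\Lambda$;
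\item using heavy arcs inside $C$, every index in the support of $\ph$ can reach
$k$, and $k$ can reach every index in the support of $\ps$.
\end{enumerate}
\end{definition}

Note that $C$ need not be strongly connected, and that a $\Lambda$-local
correction remains local if $\Lambda$ is increased. In the rest of this section
$\Lambda\geq n\kappa$, the letter $c$ denotes absolute constants that may change
from one occurrence to the next, and \emph{moderate} means at most $\Lambda^c$ in
absolute value or norm.

\begin{definition}
A moderate matrix $X$ is \emph{available} on $C$ with load $\lambda$ if for all
real $t$ and all $0<\eta\leq1$ there is a schedule with indices in $C$, load at
most $\lambda$ and growth at most $(\Lambda(1+|t|)/\eta)^c$ whose product is
within $\eta$ of $I+tX$. It is \emph{weakly available} if the same holds with
error $\eta+\Lambda^ct^2$.
\end{definition}

Both properties survive multiplication by a moderate scalar, and $R_i$ is
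available on $\{i\}$ with load $1$. Moreover, if the coefficients $\alpha_i$ are
moderate, then
\begin{equation}
\label{eq:weak}
\sum_{i\in C}\alpha_iR_i\quad\text{is weakly available on $C$ with load $1$.}
\end{equation}
Indeed, let $\zeta=|t|\sum_i\|\alpha_iR_i\|$. If $\zeta\leq1$, relaxing each $i$
once with factor $-t\alpha_i$ gives growth at most $3$ and error at most
$\exp(\zeta)-1-\zeta\leq\zeta^2$. If $\zeta>1$, the empty schedule has error at
most $\zeta\leq\zeta^2$.

The basic device is to amplify one component of the error until it dominates
everything else, take a tiny step, and undo the amplification.

\begin{proposition}
\label{prop:amp}
Let $X$ be weakly available on $C$ with load $\lambda$, and let $Y$ be an
idempotent of rank one that is available on $C$ with load $\lambda'$. Then $XY$ is
available on $C$ with load $\lambda+3\lambda'$.
\end{proposition}
\begin{proof}
Fix $t$ and $\eta$, and let $\Delta=\Lambda(1+|t|)/\eta$. We write
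$O_\Delta(\cdot)$ for bounds that hold up to a fixed power of $\Delta$. Since $Y$
has rank one, $YXY=\beta Y$, where $\beta=\operatorname{tr}(XY)$ is moderate. For
$0<\tau\leq1$ let
\[
B_1=I+(\tau^{-1}-1)Y,\quad B_2=I+\tau tX,\quad B_3=I+(\tau-1)Y,\quad B_4=I+t\beta Y.
\]
We have $B_3B_1=I$, so
\[
B_3B_2B_1=I+t(I-Y+\tau Y)X\bigl(Y+\tau(I-Y)\bigr)=I+t(I-Y)XY+O_\Delta(\tau).
\]
Since $Y(I-Y)=0$, it follows that $B_4B_3B_2B_1=I+tXY+O_\Delta(\tau)$.

Each $B_j$ can be realized by a schedule with error $O_\Delta(\tau^2)$ and growth
at most $(\Delta/\tau)^c$. The norm of $B_1$ is $O_\Delta(1/\tau)$, and the other
three norms are $O_\Delta(1)$. Hence the concatenation of the four schedules has
product $I+tXY+O_\Delta(\tau)$. It remains to take for $1/\tau$ a sufficiently
large fixed power of $\Delta$.
\end{proof}

Next we distribute the residual of the root over a whole set.

\begin{proposition}
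\label{prop:broadcast}
Suppose that $k\in T$ and that every index in $T$ can reach $k$ by heavy arcs
inside $T$. If $\ph$ is moderate and vanishes outside $T$, then $\ph\ch_k^*M$ is
available on $T$ with load $10$.
\end{proposition}
\begin{proof}
Order $T$ so that $k$ comes first and every other index has a heavy arc to an
earlier one. All sums in this proof range over $T$. Let $\bm d$ agree with
$M^{-1}\1$ on $T$ and vanish elsewhere. For $i\in T$ we have
$1\leq d_i\leq\Lambda$ and $(M\bm d)_i\geq1$. For a value
$\theta\in\{0,\Lambda^{-5}\}$ to be chosen later, let
\[
\ell_i=\theta+\frac1{d_i}\sum_{j\prec i}p_{ij}d_j\qquad(i\in T\setminus\{k\}).
\]
Then $\ell_i\geq\Lambda^{-2}$, and
\begin{equation}
\label{eq:ell}
\ell_id_i\geq\sum_{j\prec i}p_{ij}d_j,\qquad
(1-\ell_i)d_i\geq\frac12+\sum_{j\succ i}p_{ij}d_j.
\end{equation}
In particular, $1-\ell_i\geq\Lambda^{-2}$, too.

The \emph{forward sweep} relaxes the indices of $T\setminus\{k\}$ in increasing
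order with factors $1/\ell_i$. Call $F$ its product. The \emph{backward sweep}
relaxes them in decreasing order with factors $1/(1-\ell_i)$. Its product is
$F^{-1}$, because $(1-1/\ell_i)(1-1/(1-\ell_i))=1$.

Both sweeps have moderate growth. Suppose that a block of the forward sweep turns
$\e$ into $\e+\bm z$. Every index $i$ in the block satisfies
$\ell_iz_i=-(M\e)_i+\sum_{j\prec i}p_{ij}z_j$, so by~(\ref{eq:ell})
\[
\frac{|z_i|}{d_i}\leq\Lambda^2\|M\e\|+\max_{j\prec i}\frac{|z_j|}{d_j}.
\]
Thus $\|\bm z\|\leq n\Lambda^3\|M\e\|$. The second inequality in~(\ref{eq:ell})
gives the same bound for the backward sweep. As a consequence, the idempotent
\[
Y=FR_kF^{-1}=\frac1{d_k}\bm u\bm v^*,\qquad\text{where }
\bm u=d_kF\ch_k,\quad\bm v^*=\ch_k^*MF^{-1},
\]
is available on $T$ with load $2$, since $I+tY=F(I+tR_k)F^{-1}$.

We need a lower bound for each of the two vectors. The vector $\bm u$ vanishes
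outside $T$, and satisfies $u_k=d_k$ and $\ell_iu_i=\sum_{j\prec i}p_{ij}u_j$. As
$\theta/\ell_i\leq\Lambda^{-3}$, induction gives
$(1-\Lambda^{-3})^n\bm d\leq\bm u\leq\bm d$. Since $n\leq\Lambda$,
\[
(M\bm u)_i\geq(M\bm d)_i-\Lambda^{-2}d_i\geq\frac12\qquad(i\in T).
\]
For $\bm v$, let $\y=F^{-1}\ch_k$. Then $v_k=1-q$, where
$q=\sum_{j\neq k}p_{kj}y_j$ and
\[
y_i=\frac1{1-\ell_i}\Bigl(p_{ik}+\sum_{j\succ i}p_{ij}y_j\Bigr)\geq0\qquad(i\in T\setminus\{k\}).
\]
Raising $\theta$ from $0$ to $\Lambda^{-5}$ multiplies each of these $y_i$, and
hence $q$, by at least $1+\Lambda^{-5}$. The two values of $q$ therefore cannot
both lie within $\Lambda^{-5}/4$ of $1$. We choose $\theta$ so that
$|v_k|\geq\Lambda^{-5}/4$.

Finally, let $X=\sum_i\bigl(\varphi_i/(M\bm u)_i\bigr)R_i$, so that
$X\bm u=\ph$. By~(\ref{eq:weak}) and Proposition~\ref{prop:amp}, the matrix
$XY=\ph\bm v^*/d_k$ is available with load $7$. By the same proposition,
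\[
(XY)R_k=\frac{v_k}{d_k}\,\ph\ch_k^*M
\]
is available with load $10$, and the scalar $d_k/v_k$ is moderate.
\end{proof}

We remark that this proof uses only that $P\geq0$ has zero diagonal, that
$\rho(P)<1$, and that $n$, $\|P\|$ and $\|M^{-1}\|$ are at most $\Lambda$. It thus
applies to $P^*$ as well.

\begin{theorem}
\label{teo:sim}
Let $\Lambda\geq n\kappa$. Every $\Lambda$-local correction is within $1/\Lambda$
of the product of a schedule that uses only indices in its domain, and has load at
most $40$ and growth $\Lambda^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\beta=\ps^*M\ch_k$. Adding $\Lambda^{-4}$ to $\psi_k$ if necessary, we can
assume that $|\beta|\geq\Lambda^{-4}/2$. This changes the correction by at most
$2\Lambda^{-3}\leq1/(2\Lambda)$.

Let $T$ be the set of indices that can reach $k$ by heavy arcs inside the domain.
By Proposition~\ref{prop:broadcast}, $X=\ph\ch_k^*M$ is available with load $10$.
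In the same way, $\ps\ch_k^*M^*$ is available with load $10$ for the transposed
system. The map $Z\mapsto M^{-1}Z^*M$ reverses products, increases norms by a
factor of at most $2n\kappa$, and sends $\ch_i\ch_i^*M^*$ to $R_i$. By reversing
the schedules, we conclude that $\ch_k\ps^*M$ is available with load $10$ for the
original system.

Now $Y=\ch_k\ps^*M/\beta$ is an idempotent of rank one, and
$XY=\ph\ps^*M/\beta$. We apply Proposition~\ref{prop:amp} and take $t=-\beta$,
$\eta=1/(2\Lambda)$.
\end{proof}

All the factors in these proofs are given by explicit rational formulas, so the
schedule can be computed with $n^{O(1)}$ arithmetic operations.

\section{Choosing the corrections}
\label{sec:choosing}

In this section $P$ is any substochastic matrix of order $n\geq1$ with zero
diagonal and $\rho(P)<1$, and $M$ and $\kappa$ are defined from $P$ as before. The
\emph{walk} moves from $i$ to $j$ with probability $p_{ij}$, and to an absorbing
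state $0$ with the remaining probability $p_{i0}$. Its expected lifetime is at
most $\kappa$. Vectors are given the value zero at $0$. We let
\[
\bm\pi^*=\1^*M^{-1},\qquad\text{so that}\quad\pi_i\geq1,\quad\|\bm\pi\|_1\leq n\kappa.
\]
The \emph{reversed walk} has transition probabilities $\pi_jp_{ji}/\pi_i$, which
are substochastic because $\bm\pi^*M\geq0$.

Fix a total order $\prec$ on the indices, and let $U_k=\{\,j\mid j\succeq k\,\}$.
We define:
\begin{itemize}
\item $h_k(i)$, the probability that the walk from $i$ hits $k$ without having
been outside $U_k$;
\item $\hat h_k(i)$, the same probability for the reversed walk;
\item $\ps_k$, the random vector counting the visits of the walk from $k$ to each
index before it leaves $U_k$;
\item $\bm g_k=\E\ps_k$, and $q_k(i)=\Pr[\psi_k(i)>0]$.
\end{itemize}
Let $G_U$ be the inverse of the principal submatrix of $M$ on $U$, padded with
zeros. Then $\bm g_k^*=\ch_k^*G_{U_k}$ and $\bm h_k=G_{U_k}\ch_k/g_k(k)$.
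Splitting walks at their first visit to $k$ gives
$G_{U_k}=G_{U_k\setminus\{k\}}+\bm h_k\bm g_k^*$, whence the usual elimination
formula
\begin{equation}
\label{eq:LU}
M^{-1}=\sum_k\bm h_k\bm g_k^*.
\end{equation}
Let $d_k=\pi_k/g_k(k)\geq1$. The analogue of $G_U$ for the reversed walk has
entries $\pi_j(G_U)_{ji}/\pi_i$, so
\begin{equation}
\label{eq:rev}
d_kg_k(i)=\pi_i\hat h_k(i).
\end{equation}

We first look for orders in which no index is used too much. The argument counts
records in a random order, as in~\cite{Coh97}, and then applies multiplicative
weights~\cite{AHK12}.

\begin{proposition}
\label{prop:orders}
Let $L=13(1+\ln n)$ and
$\lambda_i(\prec)=\sum_k\bigl(h_k(i)+\hat h_k(i)+q_k(i)\bigr)$. There is a list of
$n$ orders on which the average of $\lambda_i$ is at most $L$ for every $i$. It can
be found with $n^{O(1)}$ expected arithmetic operations.
\end{proposition}
\begin{proof}
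Given a positive probability vector $\bm\mu$, order the indices by drawing them
without replacement with probabilities proportional to $\bm\mu$. In any set, the
probability that $j$ comes first is then proportional to $\mu_j$.

Let $u_1=i,u_2,\dots$ be the distinct indices seen by a complete walk from $i$, in
order of first visit. Then
\[
\sum_r\frac{\mu_{u_r}}{\mu_{u_1}+\dots+\mu_{u_r}}\leq1+\ln\frac1{\mu_i}.
\]
The sum $\sum_kh_k(i)$ is the expected number of $r$ such that $u_r$ is the least
of $u_1,\dots,u_r$. Its mean over the order is therefore at most
$1+\ln(1/\mu_i)$, and the same holds for $\sum_k\hat h_k(i)$. Moreover, $u_r$ is in
the support of $\ps_i$ exactly when $u_1$ is the least of $u_1,\dots,u_r$. So the
mean of $\sum_j\mu_jq_i(j)$ is at most $\mu_i(1+\ln(1/\mu_i))$. Summing over $i$,
\[
\E\sum_i\mu_i\lambda_i\leq3\sum_i\mu_i\Bigl(1+\ln\frac1{\mu_i}\Bigr)\leq3(1+\ln n).
\]
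After at most two trials on average, we find an order with
$\sum_i\mu_i\lambda_i\leq6(1+\ln n)$. The test needs only matrix inversions, as
$q_k(i)=g_k(i)/(G_{U_k})_{ii}$ for $i\in U_k$.

Now give each index weight $1$ and repeat the following $n$ times: find such an
order for $\bm\mu$ proportional to the weights, and multiply the weight of $i$ by
$1+\lambda_i/(3n)$. Each round multiplies the total weight by at most
$1+2(1+\ln n)/n$, so the final total is at most $\exp(3(1+\ln n))$. On the other
hand, $\lambda_i\leq3n$, and $1+x\geq2^x$ on $[0,1]$. If $\bar\lambda_i$ is the
average of $\lambda_i$, the final weight of $i$ is thus at least
$2^{\bar\lambda_i/3}$. Hence $\bar\lambda_i\leq9(1+\ln n)/\ln2\leq L$.
\end{proof}

From now on $\prec$ is drawn uniformly from this list. Taking the expectation over
the order and the walks, we define
\[
\tn\e^2=\E\sum_kd_k\bigl(\ps_k^*M\e\bigr)^2.
\]
This is a finite quadratic form, because the lifetime of the walk has a geometric
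tail. Absolute values and positive parts of vectors are taken componentwise.

\begin{proposition}
\label{prop:norm}
If $0\leq\y\leq\1$, then $\tn\y^2\leq2L\,\bm\pi^*|M\y|$. Moreover, for all $\e$
\[
L^{-1/2}\|\e\|\leq\tn\e\leq\sqrt{8Ln\kappa}\,\|\e\|.
\]
\end{proposition}
\begin{proof}
Fix the order and $k$. Let $X_t$ be the walk from $k$, let $\tau$ be the time at
which it leaves $U_k$, and let $r_t=(M\y)_{X_t}$. Then
\[
\bigl(\ps_k^*M\y\bigr)^2=\Bigl(\sum_{t<\tau}r_t\Bigr)^2\leq2\sum_{t<\tau}r_t\sum_{t\leq u<\tau}r_u.
\]
Conditionally on the walk up to a time $t<\tau$, the inner sum has the same
expectation as $y_{X_t}-y_{X_\tau}$, which lies in $[-1,1]$. So the expectation of
the left-hand side is at most $2\bm g_k^*|M\y|$. We multiply by $d_k$, sum over $k$
and average over the order. The first claim follows from~(\ref{eq:rev}) and
Proposition~\ref{prop:orders}.

For such a $\y$ we have $|M\y|\leq\1$, so $\tn\y^2\leq2Ln\kappa$. Splitting $\e$
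into its positive and negative parts gives the upper bound. For the lower bound,
(\ref{eq:LU}) implies $e_i=\E\sum_kh_k(i)\ps_k^*M\e$. We have
$\E\sum_kh_k(i)\leq L$ and $h_k(i)\leq1\leq d_k$, so the Cauchy--Schwarz
inequality gives $e_i^2\leq L\tn\e^2$.
\end{proof}

The random vector $\ps_k$ is a sparse substitute for $\bm g_k$. To obtain one for
$\bm h_k$, fix an integer $J\geq1$ and cut $[0,1]$ into $J+1$ intervals at the
points $2^{-J},\dots,2^{-1}$. Choose one of the intervals, say $[a,a']$, with
probability $a'-a$, and let
\[
\ph_k=\frac{(\bm h_k-a\1)_+-(\bm h_k-a'\1)_+}{a'-a}.
\]
Then $0\leq\ph_k\leq\1$, and the mean of $\ph_k$ over the interval is $\bm h_k$.
Our random correction is built from
\[
W=\ph_k\ps_k^*M,
\]
where the order, the uniformly distributed index $k$ and the interval are
independent, and the walk is drawn afresh.

\begin{proposition}
\label{prop:step}
Let $\gamma=1/(8L(J+1))$. For all $\e$,
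\[
\E\tn{(I-\gamma W)\e}^2\leq\Bigl(1-\frac\gamma n\Bigr)\tn\e^2.
\]
\end{proposition}
\begin{proof}
Fix the order and $k$. The vector $M\bm h_k$ equals $1/g_k(k)$ at $k$, vanishes
after $k$ and is nonpositive before $k$. Thus $\bm\pi^*(M\bm h_k)_+=d_k$.

We now use a discrete form of Kato's inequality~\cite{Kat72}. Let
$\y=(\bm h_k-a\1)_+$, with $a\geq0$. If $y_i=0$, then $(M\y)_i\leq0$. If $y_i>0$,
then $(M\y)_i\leq(M\bm h_k)_i$, because $P\y\geq P\bm h_k-a\1$. Therefore
$\bm\pi^*(M\y)_+\leq d_k$. Since $\bm\pi^*M\y=\1^*\y\geq0$, we get
$\bm\pi^*|M\y|\leq2d_k$.

It follows that $\bm\pi^*|M\ph_k|\leq4d_k/(a'-a)$. By
Proposition~\ref{prop:norm}, the mean of $\tn{\ph_k}^2$ over the $J+1$ intervals is
at most $8L(J+1)d_k=d_k/\gamma$. The interval and the walk are independent, so
\[
\E\tn{W\e}^2\leq\frac1{\gamma n}\E\sum_kd_k\bigl(\ps_k^*M\e\bigr)^2=\frac1{\gamma n}\tn\e^2.
\]
By~(\ref{eq:LU}) we also have $\E W=I/n$. The norm comes from an inner product,
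and expanding the square gives the factor $1-2\gamma/n+\gamma/n$.
\end{proof}

\begin{theorem}
\label{teo:corr}
Let $P$ be a substochastic matrix of order $n$ with zero diagonal and $\rho(P)<1$,
and let $\nu\geq\max\{2,n,\kappa\}$. There is a sequence of $\nu^{O(1)}$-local
corrections, with length and growth $\nu^{O(1)}$, whose product has norm at most
$1/\nu$ and in which every index belongs to $O(\log^4\nu)$ domains. It can be
found with $\nu^{O(1)}$ expected arithmetic operations.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:norm}, the operator norms induced by $\|\cdot\|$ and
$\tn\cdot$ differ by a factor of at most $\Gamma=L\sqrt{8n\nu}$. Let
\[
N=\Bigl\lceil\frac n\gamma\ln\bigl(10n\Gamma^2\nu^2\bigr)\Bigr\rceil,\qquad\Lambda=2^{J+2}n\nu,
\]
where $J$ is the least positive integer for which $10N\leq2^J$. Since
$N=O(nJ\log^2\nu)$, we have $J=O(\log\nu)$ and $N=O(n\log^3\nu)$. Draw $N$
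independent copies of $I-\gamma W$. To a copy with $a>0$ we assign root $k$ and
domain
\[
C=\{\,i\mid h_k(i)>a/2\,\}\cup\{\,i\mid\psi_k(i)>0\,\}.
\]
Each of the following six events has probability at most $1/10$.
\begin{enumerate}
\item \emph{The product has norm larger than $1/\nu$.} Applying
Proposition~\ref{prop:step} to an orthonormal basis, we see that the product $F$
of a block of length $t$ satisfies $\E\tn F^2\leq n(1-\gamma/n)^t$. We take $t=N$
and use Markov's inequality.
\item \emph{The growth exceeds $\Gamma N\sqrt{10n}$.} We use the same bound for
each of the at most $N^2$ nonempty blocks.
\item \emph{Some copy has $a=0$.} The probability is at most $N2^{-J}$.
\item \emph{Some walk has more than $\Lambda$ steps.} The expected total length is
at most $N\nu\leq\Lambda/10$.
\item \emph{Some walk uses an arc between indices that is not heavy.} For a
complete walk from any index, the expected number of such steps is at most
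$n\nu/\Lambda=2^{-J-2}$.
\item \emph{Some index belongs to more than $8LN/n$ domains.} The interval
$[a,2a]$ has probability $a$, and the dyadic numbers $a<2h_k(i)$ add up to at most
$4h_k(i)$. Thus a copy has $i$ in its domain with probability at most
$n^{-1}\E\sum_k(4h_k(i)+q_k(i))\leq4L/n$. By the Chernoff bound, the event has
probability at most $n\exp(-4LN/(3n))\leq1/10$.
\end{enumerate}

Suppose that none of these events occurs. Then $k$ can reach the support of
$\ps_k$ along the walk, and it remains to check that the support of $\ph_k$ can
reach $k$. An index $i$ in this support has $h_k(i)>a$. Stop the walk from $i$
when it hits $k$ or leaves $\{\,j\mid h_k(j)>a/2\,\}$. Until then the values of
$\bm h_k$ form a bounded martingale, so the walk stops at $k$ with probability
larger than $a/2\geq2^{-J-1}$. This exceeds the probability that it uses an arc
that is not heavy. Hence the required path exists, and all the corrections are
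$\Lambda$-local.

A trial succeeds with probability at least $2/5$, and the six events can be tested
with $\nu^{O(1)}$ operations.
\end{proof}

\section{Convergence in $\w$-norm}
\label{sec:conv}

Theorems~\ref{teo:sim} and~\ref{teo:corr} already lead to a load of
$O(\log^4(n\kappa))$. To remove $\kappa$, we apply Theorem~\ref{teo:corr} only to
aggregated systems whose condition number is polynomial in $n$.

We return to the matrix $P$ of Section~\ref{sec:SOR}, and let $m=n+1\geq3$. On the
states $0,1,\dots,n$ we put
\[
f_{ij}=\pi_ip_{ij}\quad(i\neq0),\qquad f_{0j}=1\quad(j\neq0),\qquad f_{00}=0.
\]
Since $\bm\pi^*M=\1^*$, this is a \emph{circulation}: inflow equals outflow at
every state. Its support is strongly connected. With a circulation we associate
the operator
\[
(K\y)_i=\sum_jf_{ij}(y_i-y_j).
\]
In our case $(K\y)_i=\pi_i(M\y)_i$ for $i\neq0$, so $K$ is a bijection from the
vectors vanishing at $0$ to the vectors whose $m$ components add up to zero.

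\begin{proposition}
\label{prop:flux}
For every circulation, every vector $\y$ and all states $i$, $j$ we have
$f_{ij}|y_i-y_j|\leq\|K\y\|_1$.
\end{proposition}
\begin{proof}
We can assume that $\{y_i,y_j\}=\{a,b\}$ with $a<b$. Let $\Phi$ be a convex
function with derivative $\Phi'(x)=\min\{\max\{x,a\},b\}-(a+b)/2$. For a
circulation $\sum_{u,v}f_{uv}(\Phi(y_v)-\Phi(y_u))=0$, so
\[
\sum_u\Phi'(y_u)(K\y)_u=\sum_{u,v}f_{uv}\bigl(\Phi(y_v)-\Phi(y_u)-\Phi'(y_u)(y_v-y_u)\bigr).
\]
The left-hand side is at most $(b-a)\|K\y\|_1/2$. All terms on the right are
nonnegative, and the term of the arc $i\to j$ is $f_{ij}(b-a)^2/2$.
\end{proof}

Choose thresholds $\theta_0,\dots,\theta_{t_*}$ with
\[
\theta_{t+1}=m^{-14}\theta_t,\qquad\theta_{t_*}=m^{-14},
\]
where $t_*=O(1+\log\kappa)$ is the least positive integer that makes $\theta_1$
larger than all the $f_{ij}$. Let $\PP_t$ be the partition of the states into the
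strongly connected components of the graph of arcs with $f_{ij}\geq\theta_t$. A
circulation is a sum of at most $m^2$ flows around cycles, so
\begin{equation}
\label{eq:cross}
f_{ij}<m^2\theta_t\quad\text{if $i$ and $j$ are in different classes of $\PP_t$.}
\end{equation}
The partitions get coarser with $t$. Both $\PP_0$ and $\PP_1$ consist of
singletons, and $\PP_{t_*}$ has a single class by~(\ref{eq:cross}), because
$f_{0j}=1$. There are at most $n$ values of $t$ with $\PP_t\neq\PP_{t+1}$.

The \emph{children} of a class of $\PP_{t+1}$ are the classes of $\PP_t$ it
contains. Its \emph{main child} is the one containing $0$, if there is one, and a
largest child otherwise. Following main children down to a singleton, we obtain
the \emph{representative} of a class. If $S_t$ is the set of representatives of
$\PP_t$, then $0\in S_{t+1}\subseteq S_t$.

\begin{definition}
A class of $\PP_t$, with $t\leq t_*-2$, is \emph{free} if it is disjoint from
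$S_{t+2}$.
\end{definition}

If a class is free, either it or its parent is not a main child. When we pass from
such a child to its parent, either the size at least doubles or the class acquires
the state $0$. Thus
\begin{equation}
\label{eq:free}
\text{each index is in a free class for at most $2(1+\log_2n)$ values of $t$.}
\end{equation}

Let $Q_t$ be the matrix whose columns are the characteristic vectors of the free
classes of $\PP_t$. Let $H_t$ be the projection that moves the total of $K\e$ over
each class $B\in\PP_t$ to its representative $k_B$:
\[
KH_t\e=\sum_{B\in\PP_t}\Bigl(\sum_{i\in B}(K\e)_i\Bigr)\ch_{k_B}.
\]
We have $H_0=H_1=I$, $H_{t_*}=0$, $H_tH_{t'}=H_{\max\{t,t'\}}$ and
$\|KH_t\e\|_1\leq\|K\e\|_1$.

\begin{proposition}
\label{prop:est}
The following statements are true:
\begin{enumerate}
\item\label{en:agg} $\|KH_t\e\|_1\leq2m^4\theta_t\|\e\|$;
\item\label{en:ker} if $H_t\e=0$, then $\|\e\|\leq m\|K\e\|_1/\theta_t$;
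\item\label{en:proj} $\|H_t\|\leq5m^{20}$;
\item\label{en:solve} if $Q_t^*KQ_t\y=\bm r$, then
$\|KQ_t\y\|_1\leq2m^2\|\bm r\|_1$ and $\|\y\|\leq2m\|\bm r\|_1/\theta_{t+2}$; in
particular, $Q_t^*KQ_t$ is nonsingular.
\end{enumerate}
\end{proposition}
\begin{proof}
By conservation of flow,
\[
\sum_{i\in B}(K\e)_i=\sum_{i\in B,\,j\notin B}\bigl(f_{ji}e_i-f_{ij}e_j\bigr),
\]
and the first statement follows from~(\ref{eq:cross}).

If $H_t\e=0$, then $K\e$ is a nonnegative combination, with coefficients adding up
to $\|K\e\|_1/2$, of vectors $\ch_u-\ch_v$ with $u$ and $v$ in the same class. Let
$K\y=\ch_u-\ch_v$ and $y_0=0$. By the maximum principle, $\y$ attains its maximum
at $u$ and its minimum at $v$. Applying Proposition~\ref{prop:flux} along a path
from $u$ to $v$ whose arcs carry at least $\theta_t$, we get
$\|\y\|\leq y_u-y_v\leq2m/\theta_t$. This proves the second statement.

The vector $(H_t-H_{t+1})\e$ is in the kernel of $H_{t+1}$. By the first two
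statements its norm is at most $4m^{19}\|\e\|$, and it is nonzero for at most $n$
values of $t$. This proves the third statement.

For the last one, contract each free class to a state, and all remaining states to
a single one. We obtain a circulation whose operator sends $\y$, extended by zero,
to a vector of $\ell_1$ norm at most $2\|\bm r\|_1$. By
Proposition~\ref{prop:flux},
\[
f_{ij}\bigl|(Q_t\y)_i-(Q_t\y)_j\bigr|\leq2\|\bm r\|_1\qquad\text{for all $i$, $j$.}
\]
Summing over all arcs gives the first bound. For the second, note that every state
can reach $S_{t+2}$, where $Q_t\y$ vanishes, by fewer than $m$ arcs carrying at
least $\theta_{t+2}$.
\end{proof}

The exact aggregation step at level $t$ is
\[
E_t=I-Q_tY_t,\qquad\text{where }Y_t=\bigl(Q_t^*KQ_t\bigr)^{-1}Q_t^*K.
\]
If there are no free classes we let $E_t=I$, which is the case for all but at most
$2n$ values of $t$. Each step leaves some error behind. The point of the next
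proof is that later steps cannot see this error, and so cannot amplify it.

\begin{proposition}
\label{prop:exact}
The sequence $E_0,\dots,E_{t_*-2}$ has growth $n^{O(1)}$, and its product has norm
at most $1/(4n)$.
\end{proposition}
\begin{proof}
The matrix $E_t$ fixes the kernel of $H_t$ pointwise, and does not change the
components in $S_{t+2}$. Moreover, $KE_t\e$ has total zero over every free class.
Each class of $\PP_{t+2}$ contains exactly one class of $\PP_t$ that is not free,
and the two have the same representative. Hence
\begin{equation}
\label{eq:HE}
H_tE_t=H_{t+1}E_t=H_{t+2}E_t.
\end{equation}

Start at level $a$ from a vector $\e^{(a)}$ of norm $1$, and let
\[
\e^{(t+1)}=E_t\e^{(t)},\qquad\bm u^{(t)}=H_t\e^{(t)},\qquad
\bm z^{(t)}=(I-H_t)E_t\bm u^{(t)}.
\]
Since $E_t$ fixes $\e^{(t)}-\bm u^{(t)}$, equation~(\ref{eq:HE}) gives
$\bm u^{(t+1)}=H_tE_t\bm u^{(t)}=E_t\bm u^{(t)}-\bm z^{(t)}$. Therefore
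\begin{equation}
\label{eq:sum}
\e^{(b+1)}=\bm u^{(b+1)}+\bigl(\e^{(a)}-\bm u^{(a)}\bigr)+\sum_{t=a}^b\bm z^{(t)}.
\end{equation}
At most $2n$ of the vectors $\bm z^{(t)}$ are nonzero. By~(\ref{eq:HE}) again,
$\bm u^{(t+1)}=H_{t+2}\bm u^{(t+1)}$, so $K\bm u^{(t+1)}$ vanishes outside
$S_{t+2}$. By the maximum principle the norm of $\bm u^{(t+1)}$ is attained on
$S_{t+2}$, whence
\begin{equation}
\label{eq:u}
\bigl\|\bm u^{(t+1)}\bigr\|\leq\bigl\|\bm u^{(t)}\bigr\|+\bigl\|\bm z^{(t)}\bigr\|.
\end{equation}

Statements~\ref{en:ker} and~\ref{en:solve} of Proposition~\ref{prop:est} give
\[
\bigl\|\bm z^{(t)}\bigr\|\leq\frac{2m}{\theta_t}\bigl\|KE_t\bm u^{(t)}\bigr\|_1
\leq\frac{6m^3}{\theta_t}\bigl\|K\bm u^{(t)}\bigr\|_1.
\]
We always have $\bm u^{(t)}=H_t\bm u^{(t)}$. If $t>a$ or $t=0$, we also have
$\bm u^{(t)}=H_{t+1}\bm u^{(t)}$. So statement~\ref{en:agg} yields
\[
\bigl\|\bm z^{(a)}\bigr\|\leq12m^7\bigl\|\bm u^{(a)}\bigr\|,\qquad
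\bigl\|\bm z^{(t)}\bigr\|\leq12m^{-7}\bigl\|\bm u^{(t)}\bigr\|\quad\text{if $t>a$ or $t=0$.}
\]
Now $(1+12m^{-7})^{2n}\leq2$ and $\|\bm u^{(a)}\|\leq5m^{20}$. By~(\ref{eq:u}), all
the terms in~(\ref{eq:sum}) have norm $n^{O(1)}$, which proves the bound on the
growth.

For the whole product we take $a=0$ and $b=t_*-2$. Then $\bm u^{(0)}=\e^{(0)}$,
every $\bm u^{(t)}$ has norm at most $2$, and
$\bm u^{(b+1)}=H_{t_*}\bm u^{(b+1)}=0$. The norm of~(\ref{eq:sum}) is thus at most
$2n\cdot24m^{-7}\leq1/(4n)$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{teo:main}
Let $A$ be a nonnegative matrix of order $n\geq2$, let $s>\rho(A)$, and let $\w>0$
satisfy $A\w\leq s\w$. There is a schedule with real factors, load $O(\log^5n)$ and
growth $(n\kappa)^{O(1)}$ with the following property. For every $\bm b$ and
$\x^{(0)}$, if $\bar\x=(sI-A)^{-1}\bm b$ and $\x^{(t+1)}$ is obtained by running the
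schedule on $\x^{(t)}$, then
\[
\bigl\|\bar\x-\x^{(t+1)}\bigr\|_\infty^\w\leq\frac1n\bigl\|\bar\x-\x^{(t)}\bigr\|_\infty^\w
\]
and
\[
\bigl\|\bar\x-\x^{(t+1)}\bigr\|_\infty^\w\leq\frac1{n-1}\bigl\|\x^{(t+1)}-\x^{(t)}\bigr\|_\infty^\w.
\]
A randomized algorithm finds the schedule from $A$, $s$ and $\w$ with an expected
number of exact arithmetic operations that is polynomial in $n$ and $\log\kappa$.
\end{theorem}
\begin{proof}
Fix a level $t$ that has free classes, and write $Q=Q_t$, $Y=Y_t$. Let $D$ be the
diagonal part of $Q^*KQ$, whose entries are the outflows of the free classes. Each
of them is at least $\theta_{t+2}$, because a free class is a proper subset of a
class of $\PP_{t+2}$. By~(\ref{eq:cross}), they add up to at most $m^4\theta_t$. Let
\[
\tilde M=D^{-1}Q^*KQ=I-\tilde P.
\]
The matrix $\tilde P$ is substochastic with zero diagonal and $\tilde M$ is
nonsingular, so $\rho(\tilde P)<1$. Statements~\ref{en:agg} and~\ref{en:solve} of
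Proposition~\ref{prop:est} give
\[
\bigl\|\tilde M^{-1}\bigr\|\leq2m^{33},\qquad\|Y\|\leq4m^{33}.
\]
We can therefore apply Theorem~\ref{teo:corr} to $\tilde P$, taking for $\nu$ a
large fixed power of $n$.

Since $YQ=I$, the map $F\mapsto I+Q(F-I)Y$ preserves products, and it sends $0$ to
$E_t$. Applying it to the corrections for $\tilde M$, we obtain a sequence of
length and growth $n^{O(1)}$ whose product is within $4m^{33}/\nu$ of $E_t$. If
$\Pi$ is the diagonal matrix with entries $\pi_i$, the image of
$I-\ph\ps^*\tilde M$ is
\[
I-(Q\ph)\bigl(\Pi QD^{-1}\ps\bigr)^*M.
\]
We claim that this is an $(n\kappa)^{O(1)}$-local correction. Its domain is the
union of the classes in the original domain, and its root is any index in the root
class. Recall that $\pi_i\leq n\kappa$, and that all thresholds and all diagonal
entries of $D$ are at least $m^{-14}$. This bounds the two vectors. It also shows
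that each free class is strongly connected by arcs with
$p_{ij}\geq m^{-14}/(n\kappa)$. Finally, an entry $\tilde p$ of $\tilde P$ implies
an arc between the two classes with $p_{ij}\geq\tilde p\,m^{-16}/(n\kappa)$. The
claim follows.

Now concatenate the sequences of all levels, in increasing order of $t$. By
Propositions~\ref{prop:exact} and~\ref{prop:pert}, if the power defining $\nu$ is
large enough the product has norm at most $1/(2n)$, and the product of any number
of consecutive whole levels has norm $n^{O(1)}$. An arbitrary block consists of
whole levels and at most two partial ones, so the growth is $n^{O(1)}$.
By~(\ref{eq:free}), every index belongs to $O(\log^5n)$ domains.

Finally, replace each correction by the schedule of Theorem~\ref{teo:sim}, taking
for $\Lambda$ a large fixed power of $n\kappa$. The load is $O(\log^5n)$. By
Proposition~\ref{prop:pert} the product has norm at most $1/n$, and splitting
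blocks as before shows that the growth is $(n\kappa)^{O(1)}$. This proves the first
inequality. The second follows from it and from
\[
\bigl\|\bar\x-\x^{(t)}\bigr\|_\infty^\w\leq\bigl\|\bar\x-\x^{(t+1)}\bigr\|_\infty^\w+\bigl\|\x^{(t+1)}-\x^{(t)}\bigr\|_\infty^\w,
\]
as in~\cite{Vig14}. Each of the $O(1+\log\kappa)$ levels takes $n^{O(1)}$ expected
operations.
\end{proof}

\section{Practical issues}

The factors in Theorem~\ref{teo:main} can be negative or very large. We can avoid
both by relaxing the same index several times in a row.

\begin{corollary}
\label{cor:bounded}
Let $0<\delta\leq1$. Under the hypotheses of Theorem~\ref{teo:main}, the same two
inequalities hold for a schedule with all factors in $(0,2+\delta]$, growth
$(n\kappa)^{O(1)}$ and load
\[
O\bigl(\delta^{-1}\log^5n\,\log(n\kappa)\bigr).
\]
\end{corollary}
\begin{proof}
Since $1-\omega$ is an eigenvalue of $I-\omega R_i$, every factor in
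Theorem~\ref{teo:main} satisfies $|1-\omega|\leq(n\kappa)^{O(1)}$. When an index is
relaxed repeatedly, the numbers $1-\omega$ multiply. Let $q\geq0$ be the least
integer with $|1-\omega|<(1+\delta)^q$. We replace $(i,\omega)$ by $q$ relaxations
with factor $2+\delta$, followed by one with factor
$1-(1-\omega)/(-1-\delta)^q\in(0,2)$. The product does not change, and
$q=O(\delta^{-1}\log(n\kappa))$. The replacement has growth $O(1+|\omega|)$, so the
overall growth remains polynomial.
\end{proof}

The bound on the growth limits the effect of rounding. Suppose that every
relaxation of an index $i$ in Theorem~\ref{teo:main} is computed with an absolute
error of at most $\eta w_i$. The result of a run then changes in $\w$-norm by at
most $\eta$ times the length times the growth, that is, by
$\eta(n\kappa)^{O(1)}$. Runs are contractions by $1/n$, so over any number of runs
the change is at most twice as much. In this sense $O(\log(n\kappa))$ guard digits
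are sufficient.

A run reads each row of $A$ only $O(\log^5n)$ times and writes to a single vector.
The schedule, however, consists of $O(n\log^5n)$ pairs, which must be stored or
streamed. We have not tried to optimize constants or exponents.

\section{Examples}

\subsection{Diagonally dominant systems}

If $s>\rho(A)$ and the row sums of $A$ are at most $s$, we can take $\w=\1$. Then
$O(\log^4n\,\log(n/\epsilon))$ updates per unknown multiply the ordinary supremum
norm of the error by at most $\epsilon$, for $0<\epsilon<1$. This covers hitting
probabilities and expected rewards in any absorbing Markov chain, however long
absorption takes.

\subsection{Katz's index and PageRank}

For Katz's index with attenuation factor $\alpha$, the matrix $A$ is the transposed
adjacency matrix and $s=1/\alpha$. The procedure of~\cite[Section~5]{Vig14}
provides a vector $\w$. After $t$ runs, the supremum norm of the error has been
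multiplied by at most $n^{-t}\max_iw_i/\min_iw_i$.

For PageRank with damping factor $\alpha<1$, we have $s=1$, and $A$ is $\alpha$
times a column-substochastic matrix. The components of $\w=(I-A)^{-1}\1$ lie
between $1$ and $n/(1-\alpha)$. On every directed graph, therefore,
\[
O\Bigl(\log^4n\,\log\frac n{(1-\alpha)\epsilon}\Bigr)
\]
updates per node multiply the supremum norm of the error by at most $\epsilon$.
For a fixed matrix $A$, the same schedule serves all preference vectors.

\subsection{Factors not exceeding two}

The number $2$ in Corollary~\ref{cor:bounded} is a true threshold, as the
one-dimensional Poisson problem shows. Let $s=1$, and let $a_{ij}=1/2$ if
$|i-j|=1$ and $a_{ij}=0$ otherwise. With $\vartheta=\pi/(n+1)$, the vector
$w_i=\sin i\vartheta$ is a dominant eigenvector, and
$\kappa=1/(1-\cos\vartheta)=\Theta(n^2)$.

\begin{proposition}
\label{prop:two}
Let $0\leq\delta\leq1$. For this system, a schedule with factors in $[0,2-\delta]$
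that halves the $\w$-norm of every error has load
$\Omega(\sqrt\kappa+\delta\kappa)$.
\end{proposition}
\begin{proof}
We follow the unscaled error $\y=\bar\x-\x$, with $y_0=y_{n+1}=0$, starting from
$\y=\w$. Let $\Delta_1,\dots,\Delta_N$ be the changes made by the relaxations. Each
$y_i$ must move by at least $w_i/2$, so
\[
\sum_t|\Delta_t|\geq\frac12\|\w\|_1\geq\frac12\|\w\|_2^2=\frac{n+1}4.
\]
A relaxation of $i$ with factor in $[0,2]$ replaces the two differences
$y_i-y_{i-1}$ and $y_{i+1}-y_i$ by convex combinations of them. All differences thus
remain at most $\vartheta$ in absolute value. Hence $|\Delta_t|\leq2\vartheta$, and
$N\geq(n+1)/(8\vartheta)=\Omega(n\sqrt\kappa)$.

The nonnegative quantity $\y^*(I-A)\y$ starts at $(n+1)/(2\kappa)$. A relaxation with
factor $\omega>0$ decreases it by
$\Delta_t^2(2-\omega)/\omega\geq\delta\Delta_t^2/2$. So
$\delta\sum_t\Delta_t^2\leq(n+1)/\kappa$, and the Cauchy--Schwarz inequality gives
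$N\geq\delta\kappa(n+1)/16$. The load is at least $N/n$.
\end{proof}

\subsection{Step asynchrony}

In the step-asynchronous model of~\cite{Vig14}, each unknown is updated once per
iteration, and it may happen that all updates read the values of the previous
iteration. A standard locality argument shows that variable factors are then of no
help in the worst case.

\begin{proposition}
\label{prop:async}
Let $0<\sigma<s$, let $a_{12}=a_{23}=\dots=a_{n1}=\sigma$, and let all other entries
of $A$ be zero. Perform $t<n$ iterations that read only previous values, with
arbitrary factors depending on the index and on the iteration. For some initial
error of supremum norm $1$, the final error has supremum norm at least
$(\sigma/s)^t$.
\end{proposition}
\begin{proof}
Let $e_i=(\sigma/s)^{t+1-i}$ for $i\leq t+1$, and $e_i=0$ otherwise. The residual
vanishes at $1,\dots,t$. By induction, the components $1,\dots,t+1-r$ are still
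unchanged after $r$ iterations. In particular, at the end $e_1=(\sigma/s)^t$.
\end{proof}

\section{Conclusions}

With a suitable order and suitable real factors, sequential SOR contracts the
error on every nonsingular M-matrix using $O(\log^5n)$ updates per unknown, in any
prescribed $\w$-norm with $A\w\leq s\w$. Neither the single vector nor the lack of
symmetry forces slow convergence. Restricting the factors to $[0,2]$ does, in the
worst case, and so does step asynchrony.

Two questions remain open. We do not know whether the schedule can be found in
nearly linear time, which would make it competitive for a single right-hand side.
We also do not know whether it can be arranged into polylogarithmically many
sweeps, each updating every unknown once.

\end{document}
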